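# Linear Speedup for the Multi-Agent k-Canadian Traveler Problem with Uncertain Costs at Known Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $L$ agents must travel from a source $O$ to a destination $D$ in an undirected graph. The costs of $k$ specified edges are unknown, and each is learned at an end-node of its edge. The agents communicate freely and may wait. Shiri and Salman proved lower bounds of about $2k/L$ on the competitive ratio for the arrival time, and asked for matching strategies. We give a deterministic strategy with ratio $2k/L+O(\log 2L)$ on every undirected graph, for both the first and the last arrival. Their bounds are therefore asymptotically exact when $L=o(k/\log k)$. For large teams they cannot be matched in general. When $L=k$ the optimal ratio is $\Theta(\log k/\log\log k)$, even with randomization, and a bounded ratio is possible exactly when $L\ge k^{1+\Omega(1)}$. We determine the optimal deterministic ratio up to a constant factor for $L\le k/\log k$ and for $L\ge k/(\log k)^{1-\alpha}$, where $\alpha>0$ is fixed. Between these ranges a factor $O(\log\log k)$ remains open.

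**Keywords:** multi-agent k-CTP, uncertain edges, online strategies, competitive ratio, collective exploration

## 1. Introduction

After a disaster, a dispatcher often knows which roads may be damaged, but learns their condition only when a vehicle reaches them. With $k$ doubtful roads, one vehicle may need about $2k$ times the optimal travel time. It is natural to hope that $L$ vehicles divide this factor by $L$.

When the routes are disjoint, the vehicles can inspect $L$ of them at once. In a general network the inspections depend on each other. A doubtful road may become accessible only after many others have been inspected, and a vehicle sent from the source at that moment arrives too late. Vehicles must therefore be sent ahead, before it is known where they will be needed. We show that this can be done at only a logarithmic additive loss in the competitive ratio.

### 1.1 The multi-agent k-CTP with uncertain edges

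The problem is due to Shiri and Salman [1]. The input is an undirected graph with a source $O$, a destination $D$, and a set of at most $k$ *uncertain edges*. All other edge costs are given. The cost of an uncertain edge becomes known to the whole team when an agent reaches either end-node. All $L$ agents start at $O$, and costs are travel times. The objective is the time of the first arrival at $D$ (the M-k-CTP-U-f) or of the last arrival (the M-k-CTP-U-l).

### 1.2 Competitive analysis

Let $\mathrm{OPT}$ be the true distance from $O$ to $D$. The competitive ratio [2] of a strategy is the supremum of its objective value divided by $\mathrm{OPT}$. For a randomized strategy we use the expected value on an instance fixed in advance. Let $\rho(k,L)$ be the best ratio of a deterministic strategy over all graphs. Our lower bounds concern the first arrival and our upper bounds the last, so all results hold for both objectives.

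### 1.3 Previous studies

#### 1.3.1 The k-CTP and variants

Papadimitriou and Yannakakis [3] introduced the Canadian Traveler Problem. Bar-Noy and Schieber [4] considered at most $k$ blocked edges at unknown locations, for which Westphal [5] found the optimal deterministic ratio $2k+1$. Zhang et al. [6] studied teams in that model, and Shiri and Salman [7] gave an optimal team strategy for edge-disjoint routes.

For known locations, let $d_1$ be the cost of the best path without uncertain edges, and let $p_1$ be the distance when all uncertain costs are zero. Shiri and Salman [1] obtained the single-agent ratio $\min\{d_1/p_1,2k-1\}$. For teams they gave lower bounds of the form $\min\{d_1/p_1,\,2k/L+O(1)\}$ and left matching strategies open. We are not aware of a later strategy for this problem.

#### 1.3.2 Collective exploration

Fraigniaud et al. [8] introduced the exploration of an unknown tree by a team. Cosson and Massoulié [9] recently explored trees with $n$ nodes and depth $h$ in time $2n/L+O(h\log^2L)$. Dereniowski et al. [10] explored unweighted graphs of radius $h$ in time $O(h)$, using $hn^{1+\alpha}$ agents. Dynia et al. [11] and Disser et al. [12] proved deterministic lower bounds of order $\log L/\log\log L$ on the competitive ratio of exploration.

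From [10] we borrow the ideas of releasing agents in waves, splitting them proportionally, rounding down, and analyzing a telescoping product. Our weights are different: they measure the rate at which agents are currently being put to work. Our lower bound adapts the idea of [11, 12] that the search should continue in branches holding few agents. We also use the halving rule of Littlestone and Warmuth [13].

### 1.4 Our contributions

Throughout, $k\ge2$, $\log$ has base 2, and
$$\Lambda(k,L)=\frac{\log k}{\log\left(2+\frac Lk\log k\right)}.$$

1. We prove
$$2\lceil k/L\rceil-1\le\rho(k,L)\le 2k/L+O(\log 2L).$$
The lower bound is essentially that of [1]. It is thus attained up to an additive constant for every fixed $L$, and up to a factor $1+o(1)$ for $L=o(k/\log k)$.

2. We prove $\rho(k,L)=O(1+k/L+\Lambda(k,L))$. This is tight for $L\le k/\log k$ and, for fixed $\alpha>0$, for $L\ge k/(\log k)^{1-\alpha}$. In particular, $\rho(k,k)=\Theta(\log k/\log\log k)$, whereas the bounds of [1] are at most 3 in this case.

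3. We show that $n^{1+\alpha}$ agents explore any unknown weighted graph with $n$ nodes in time proportional to its radius. Here $\alpha>0$ is fixed, $n$ is known, and an agent sees the names of neighboring nodes and the costs of the edges to them. This removes the factor $h$ from the team size in [10], under complete communication.

Section 2 gives the preliminaries and Section 3 the lower bounds. Section 4 presents the sweep strategy. Section 5 uses it to obtain the leading constant 2, and Section 6 concludes.

## 2. Preliminaries

We make the following assumptions.

1. Costs are nonnegative and do not change. A blocked edge has infinite cost, and $0<\mathrm{OPT}<\infty$.
2. Agents move at unit speed, may share edges, and may wait at nodes. Our strategies never turn back inside an edge. Our lower bounds hold even if this is allowed.
3. Communication and computation take no time.

The model of [1] uses a large finite cost for blocked edges and requires a path to survive any $k$ deletions. Our lower bounds carry over by taking this cost large enough and adding $k+1$ very long disjoint paths.

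An agent *inspects* a node when the strategy sends it there to read the incident costs. An uncertain edge is *hidden* until one of its end-nodes is inspected, and *revealed* afterwards. Our strategies ignore information seen in passing.

We write $d(u,v)$ for the true distance. The *known distance* of a node is its distance from $O$ without hidden edges. A radius $R$ is *cleared* if no hidden edge has an end-node $v$ with $d(O,v)<R$. In that case, true and known distances agree below $R$. Hence either the team knows a shortest $O$–$D$ path of cost less than $R$, or $\mathrm{OPT}\ge R$.

Both of our strategies first inspect, in zero time, all nodes reachable at zero cost. Let $R_0$ be the least cost of an edge leaving this set. Then $0<R_0\le\mathrm{OPT}$ and $R_0$ is cleared. The strategies clear larger and larger radii, returning to $O$ each time. Once the known distance of $D$ is below the cleared radius, all agents walk to $D$, which adds 1 to the ratio.

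## 3. Lower bounds

We first recall the instance of [1]. Join $O$ to $k$ nodes by unit edges, and join each of these nodes to $D$ by an uncertain edge. The adversary gives cost 0 to the last edge seen and blocks the others. An agent cannot reach its $i$th node before time $2i-1$, so
$$\rho(k,L)\ge2\lceil k/L\rceil-1. \tag{1}$$

Large teams face a second obstacle.

**Theorem 1.1** Let $q=2+\lceil 64(L/k)\log^4k\rceil$ and $m=\lfloor \log(k/2)/(2\log q)\rfloor$. Every strategy, deterministic or randomized, has competitive ratio at least $m/8$.

**Proof.** Assume $m\ge1$. Then $q^{2m}\le k/2$ and $m+1\le\min\{q^m,\log k\}$. Put
$$F=q^m\left\lfloor\frac{k}{2(m+1)q^m}\right\rfloor\ge\frac{k}{4(m+1)}.$$

The graph has levels $0,\dots,m$, and level $j$ has $n_j=q^{m-j}$ blocks. Each of these blocks has an entry, an exit, and $f_j=F/n_j$ tips. Each tip is joined to the entry by an edge of cost $1/(m+1)$ and to the exit by an uncertain edge. Every exit of level $j$ is joined to every entry of level $j+1$ by an uncertain edge. Unit edges join $O$ to the entries of level 0, and $D$ is the exit of level $m$. There are at most $(m+1)F+q^{2m}\le k$ uncertain edges.

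Make the following choices independently and uniformly. In each block, choose one tip–exit edge. Between levels $j$ and $j+1$, choose a matching that covers all entries of level $j+1$. The chosen edges have cost 0, and the other uncertain edges are blocked. The usable graph is a tree, and $\mathrm{OPT}=2$. Call its branches at $O$ *arms*. Distinct blocks of one level lie in distinct arms.

It suffices to bound the expected time of a deterministic strategy on this distribution. Let $x_j$ be the exit of level $j$ on the path to $D$. Let $E_j$ be the event that $x_j$ has not been reached by time $j/2$. The event $E_0$ is certain. We claim that
$$\Pr(E_j\setminus E_{j+1})\le\frac1{2m}\qquad(0\le j<m).$$

Condition on all choices in and between levels $0,\dots,j$. Until $x_j$ is reached, the observations are unchanged if we permute the unreached exits of level $j$ in the next matching. So, given the observations and that $x_j$ is unreached, $x_j$ is uniform among those exits. Consequently its position is uniform in the order in which the exits of level $j$ are reached, with ties broken by a fixed rule.

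Let $U$ be the set of exits of level $j$ that are unreached at time $j/2$. By the previous paragraph, the probability that $E_j$ holds and $|U|\le n_j/(4m)$ is at most $1/(4m)$.

Given $E_j$ and $|U|>n_j/(4m)$, the expected number of agents in the arm of $x_j$ at time $j/2$ is at most $4mL/n_j$. The arm starts with a unit edge, so no other agent reaches its next block within time $1/2$. In that time each agent reaches at most $m+1$ tips of the block. The chosen tip is uniform and independent of all other choices. It is therefore found with probability at most
$$\frac{4mL}{n_j}\cdot\frac{m+1}{f_{j+1}}=\frac{4m(m+1)L}{qF}\le\frac{16m(m+1)^2L}{qk}\le\frac1{4m}.$$

This proves the claim. Hence $\Pr(E_m)\ge1/2$, and the expected arrival time is at least $m/4$. ∎

## 4. The sweep strategy

A *sweep* reveals every hidden edge within distance $s$ of a set $C$ of inspected nodes, called *centers*. Its parameters are a power of two $N\ge2$ and a number $\lambda\ge128$. Put
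$$J=1+\log N,\quad b=\lceil J/\log\lambda\rceil,\quad H=4N,\quad \Delta=s/N,\quad \eta=\frac1{\lambda N^3}.$$

We organize the inspections in a forest, define a fractional flow on each tree, and then let the agents follow the flow.

### 4.1 Hubs and errands

The *sites* are the end-nodes of the edges hidden when the sweep begins. A site is *fresh* until it is inspected. The *label* of a fresh site is the least cost of a path to it from $C$ that contains no other fresh site. All costs on such paths are known. A fresh site is *open* if its label is at most $s$.

The sweep ends when no site is open. At that point no hidden edge has an end-node within true distance $s$ of $C$. Otherwise, the first fresh site on a shortest path to that end-node would be open.

Centers and inspected sites are called *hubs*. Each open site has a hub as its *owner*, and a path from the owner as its *hop*. They are maintained as follows.

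- Initially, the hop is a path realizing the label, and the owner is the center at which it starts.
- When an open site $u$ is inspected, it is *born* as a hub. It becomes a child of its owner and keeps its hop. Simultaneous inspections are processed one at a time.
- Suppose this strictly lowers the label of a fresh site $v$ to at most $s$. A path realizing the new label passes through $u$. Then $u$ becomes the owner of $v$, and the part of this path after $u$ becomes the hop.

The hubs form one tree for each center. The hops leading to an open site have total cost equal to its label. Hence the hops leading to any hub or open site have total cost at most $s$. A hub acquires sites only at its birth.

A center is *active* if a hub of its tree owns an open site. An inactive center stays inactive.

We assume that **the number of hubs never exceeds $N$**, and verify this in each application. The *size* $a(v)\in\{1,2,4,\dots,N\}$ is the least such value for which $a(v)\Delta$ is at least the cost of the hop of $v$. A hop of cost $x$ has size at most $1+2x/\Delta$. Therefore
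$$\text{the sizes along the hops to any hub or open site sum to at most }3N. \tag{2}$$

Sites are inspected on *errands*. An open site is *covered* if it has been assigned to an errand at a time when its size was at most its present size. A hub is *hungry* if it owns an uncovered site. A hub that is not hungry never becomes hungry later.

An agent at a hungry hub $u$ takes an errand as follows. It lists the uncovered sites of $u$ by nondecreasing size. It takes sites from the list until it has $b$ of them, their total size reaches $N$, or the list is exhausted. It then makes a round trip along each of their hops, in this order. Reaching a site that another agent has already inspected has no effect.

The total size of an errand is below $2N$, so it lasts at most $4s$. By the ordering,
$$\text{a covered site }v\text{ is inspected within time }2b\,a(v)\Delta. \tag{3}$$

An *event* in a tree is the birth of a non-center hub in it, or the start of an errand at one of its hubs.

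**Lemma 1.2** If no errand is in progress and $\nu$ sites have been inspected, then at most $|C|+(4+\log\lambda)\nu$ events have occurred.

**Proof.** Every assigned site has been inspected. Successive assignments of one site have strictly decreasing sizes. Thus a site is assigned at most $J$ times, with total size below $2N$.

It follows that at most $J\nu/b\le\nu\log\lambda$ errands contain $b$ sites, and at most $2\nu$ have total size at least $N$. Each hub has at most one errand that exhausts its list, which gives at most $|C|+\nu$ further errands. There are $\nu$ births. ∎

### 4.2 The flow

Fix a center. In its tree, replace the hop into each hub $v$ by a path of $a(v)$ arcs. Attach to every hub $u$ a new leaf $\sigma_u$, called its *sink*. The resulting *flow tree* grows as hubs are born. By (2), its depth is at most $3N+1\le H$.

The flow evolves in *ticks* $t=0,1,\dots$. At each tick one unit of mass is released at the root. Let $\mu_t(x)$ be the mass at node $x$ at tick $t$, where new nodes start with no mass. Define
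$$w_t(\sigma_u)=\begin{cases}\eta+\mu_t(\sigma_u)&\text{if $u$ is hungry at tick $t$},\\ \eta+\mu_t(\sigma_u)/\lambda&\text{otherwise.}\end{cases}$$
For any other node $x$, let $w_t(x)$ be the total weight of the sinks below it. Let $W_t$ be the weight of the root.

Mass at a sink is *absorbed* at that tick. Mass at any other node $x$ moves to its children $y$ by the rule
$$\mu_{t+1}(y)=\mu_t(x)\,\frac{w_t(y)}{w_t(x)}. \tag{4}$$
All mass at depth $j$ at tick $t$ was released at tick $t-j$. Hence $\mu_t(x)\le1$ and $\eta\le w_t(x)\le2N$.

### 4.3 Moving the agents

The sweep proceeds in *iterations* of duration $20s$, performed at all active centers simultaneously. An iteration begins and ends with a team of $n\ge1$ agents at the center. The number $n$ may depend on the center and the iteration. Each iteration contains $2H$ ticks, and the flow resumes where it stopped.

Let $M_t(x)$ be the mass in the subtree of $x$ at tick $t$, plus the mass absorbed there at earlier ticks of the current iteration. At the root, $M_t\le(H+1)+(2H-1)=3H$. Put $\kappa=n/(3H)$.

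- **Step 1** (time $6s$). Send one agent to each hungry hub, or to $n$ of them if there are more. At time $s$ these agents all take errands. They complete them and return to the center.
- **Step 2** (time $s$). Place agents so that the subtree of each node $x$ holds $\lfloor\kappa M_t(x)\rfloor$ of them, where $t$ is the next tick. The others wait in reserve at the center.
- **Step 3** (time $8s$). Run $2H$ ticks, spaced $\Delta$ apart. Move agents down so that, by tick $t$, exactly $\lfloor\kappa M_t(x)\rfloor$ have been placed in or have entered the subtree of each $x$. An agent reaching a sink, or starting there, takes one errand if the hub is hungry and otherwise waits. The weights of a tick are computed after these errands are assigned.
- **Step 4** (time $5s$). All agents finish their errands or hops and return to the center.

We check that these steps are feasible. If $x$ is not a sink and $y$ ranges over its children, then $\sum_yM_t(y)\le M_t(x)$ and $\sum_yM_{t+1}(y)=M_t(x)$. The first relation makes the placement possible. The second gives
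$$\sum_y\lfloor\kappa M_{t+1}(y)\rfloor\le\lfloor\kappa M_t(x)\rfloor,$$
so the agents needed by the children at tick $t+1$ are at $x$ at tick $t$. At most $3H\kappa=n$ agents are used.

Physically, an agent at a sink stands at its hub. An agent entering a subdivided hop walks the whole hop at once and waits at its end. It arrives in time by the definition of size. In Step 2, an agent assigned to the interior of a hop is placed at its end.

**Lemma 1.3** Suppose an iteration has $e$ events in the tree of a center with $n$ agents. Then the mass $A$ absorbed at hungry hubs of this tree during the iteration is at most $3He/n$.

**Proof.** Since $A\le3H$, we may assume $e<n$. Then every hub hungry at the start received an errand in Step 1. Any other hub that is hungry during the iteration was born in it. In either case the hub has an event of its own besides its errands in Step 3.

Let $A_u$ be the contribution of such a hub $u$. At the last tick $t$ of the iteration at which $u$ is hungry, $M_t(\sigma_u)=A_u$. All $\lfloor\kappa A_u\rfloor$ agents that reached its sink by then took errands. So $u$ accounts for at least $1+\lfloor\kappa A_u\rfloor\ge\kappa A_u$ events. Summing gives $\kappa A\le e$. ∎

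### 4.4 Analysis

Call an iteration *poor* for a center if $e<n/\lambda$. The next lemma is the main step of the paper. In a poor iteration the root weight is small. This forces weights to grow along the route to every open site, and they cannot do so for long.

**Lemma 1.4** If a center is still active after $z$ iterations, then at most $9b$ of them were poor for it.

**Proof.** At the start of an iteration no open site is covered. So each of the $z$ iterations produced an errand and a new hub, and $z\le N$. Put $T=2H(z-1)$.

Choose an open site $u_{h+1}$ owned by the center's tree. Let $u_0,\dots,u_h$ be the hubs from the center to its owner. Each $u_{i+1}$ is owned by $u_i$ from the birth of $u_i$ for as long as it stays fresh. Let $\theta_i$ be the depth of $u_i$ in the flow tree. Let $t_i$ be the first tick at which $u_i$ is in that tree, with $t_i=\infty$ if there has been no such tick.

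*One unit of mass.* For $0\le\tau<T$, let $i=i(\tau)$ be the least index with $\tau+\theta_i<t_{i+1}$. This index is nondecreasing in $\tau$. Let $y_0,\dots,y_\theta$ be the path from the root to $\sigma_{u_i}$, where $\theta=\theta_i+1$. By the choice of $i$, each $y_j$ with $j\ge1$ is present at tick $\tau+j-1$. Also $\tau+\theta<2Hz$. From (4),
$$\mu_{\tau+\theta}(y_\theta)=\prod_{j=1}^{\theta}\frac{w_{\tau+j-1}(y_j)}{w_{\tau+j-1}(y_{j-1})}.$$
Rearranging gives
$$\frac1{W_\tau}=\frac{\mu_{\tau+\theta}(y_\theta)}{w_{\tau+\theta}(y_\theta)}\prod_{j=1}^{\theta}\frac{w_{\tau+j}(y_j)}{w_{\tau+j-1}(y_j)}. \tag{5}$$
The first factor is at most 1 if $u_i$ is hungry at tick $\tau+\theta$. Otherwise it is at most $\lambda$, and we call $\tau$ *stalled*.

*Counting stalled values.* Suppose $\tau'<\tau''$ are stalled and have the same index $i$. The site $u_{i+1}$ is fresh at tick $\tau''+\theta_i$. It is therefore also fresh at tick $\tau'+\theta_i+1$, when its owner is not hungry, so it is covered at that tick. Ticks are at least $\Delta$ apart, and (3) gives
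$$\tau''-\tau'-1\le2b\,a(u_{i+1}).$$
Thus at most $4b\,a(u_{i+1})$ stalled values have index $i$. By (2), there are at most $3bH$ stalled values in all.

*Telescoping.* Take logarithms in (5) and sum over $\tau$. The nodes in the products lie on the path to $u_h$ or are sinks of $u_0,\dots,u_h$. There are at most $3N+N=H$ of them. Each has a fixed depth and occurs for an interval of values of $\tau$, because $i(\tau)$ is monotone. Its terms therefore telescope to at most $\ln(2N/\eta)$. Hence
$$\sum_{\tau<T}\ln\frac1{W_\tau}\le H\ln(2\lambda N^4)+3bH\ln\lambda .$$

At most $T$ units are absorbed in the first $T$ ticks, so $\sum_{\tau<T}W_\tau\le T+TN\eta\le T+H$. Let $\psi(W)=W-1-\ln W$, which is nonnegative. Since $1+\ln(2N^4)\le4J\ln2\le4b\ln\lambda$, we obtain
$$\sum_{\tau<T}\psi(W_\tau)\le(7b+1)H\ln\lambda. \tag{6}$$

*Poor iterations.* Sum $W_t$ over the $2H$ ticks of a poor iteration. The terms $\eta$ contribute at most $2H/\lambda$. Mass at hungry hubs contributes at most $3H/\lambda$, by Lemma 1.3. Mass at other hubs contributes at most $3H/\lambda$. So the mean of $W_t$ is at most $4/\lambda$.

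The function $\psi$ is convex, and it decreases on $(0,1]$. Its sum over this iteration is therefore at least
$$2H\psi(4/\lambda)\ge2H\left(\ln(\lambda/4)-1\right)\ge H\ln\lambda,$$
using $\lambda\ge128$. By (6), at most $7b+1$ of the first $z-1$ iterations are poor. Finally, $7b+2\le9b$. ∎

The *sweep strategy* runs sweeps from the single center $O$, with all $L$ agents, for $s=2R_0,4R_0,\dots$.

**Theorem 1.5** With suitable $N$ and $\lambda$, the sweep strategy has competitive ratio $O(1+k/L+\Lambda(k,L))$.

**Proof.** Let $N$ be the least power of two above $2k$, which bounds the number of hubs. Put $y=(L/k)\log k$ and $\lambda=128+\sqrt y$. Then $b=O(1+\Lambda)$.

An iteration that is not poor has at least $L/\lambda$ events. By Lemmas 1.2 and 1.4, a sweep has at most
$$9b+1+O\!\left(\frac kL\,\lambda\log\lambda\right)$$
iterations. If $y\le1$, the last term is $O(k/L)$. If $y>1$, it is $O(\Lambda)$, because $\lambda\log^2\lambda=O(y)$ and $k/L=(\log k)/y$.

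Each iteration takes time $20s$, and each sweep clears its radius. The radii used sum to at most $4\,\mathrm{OPT}$. ∎

**Corollary 1.6** Fix $\alpha>0$. If $L\le k/\log k$ or $L\ge k/(\log k)^{1-\alpha}$, then
$$\rho(k,L)=\Theta(1+k/L+\Lambda(k,L)),$$
with constants depending only on $\alpha$. As $k\to\infty$, the optimal ratio is bounded if and only if $L\ge k^{1+\Omega(1)}$, with or without randomization.

**Proof.** In the first range, $\Lambda\le\log k\le k/L$, so (1) matches Theorem 1.5. In the second range, $y=(L/k)\log k\ge(\log k)^\alpha$. Thus $q\le3+64y^{1+3/\alpha}$ in Theorem 1.1, and $1+m=\Omega(\Lambda)$. Together with (1), this matches Theorem 1.5.

If $L\ge k^{1+\alpha}$, then $\Lambda\le1/\alpha$. Along any sequence with $L\le k^{1+o(1)}$, we have $\log q=o(\log k)$ and so $m\to\infty$. ∎

**Corollary 1.7** Consider an unknown connected undirected graph with nonnegative costs and a known number $n\ge2$ of nodes. Suppose that visiting a node reveals its incident edges, their costs, and the names of their other end-nodes. Then $L$ freely communicating agents can deterministically visit all nodes in time
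$$O(1+n/L+\Lambda(n,L))\cdot\max_v d(O,v).$$

**Proof.** Treat every uninspected node as a site. Labels and hops then depend only on edges at inspected nodes, so the sweep can be carried out. There are at most $n$ hubs. Repeat the proof of Theorem 1.5, stopping when every node seen has been inspected. ∎

## 5. The layered strategy

The sweep loses a constant factor in the term $k/L$. To remove it, we clear the graph in thin layers. While many hidden edges are accessible, we inspect them by direct trips from $O$. When few are accessible, the rest of the layer is close to those few, and a sweep of small radius reveals it cheaply.

Fix $\lambda=128$, $B=2^{17}$, and $\delta=1/(40B)$.

**Lemma 1.8** Let $C$ be a set of at most $L/2$ nodes of known distance at most $(1+\delta)R$. Starting and ending at $O$, the team can reveal all hidden edges with an end-node within true distance $\delta R$ of $C$ in time
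$$gR/L+O(R\log 2L),$$
where $g$ is the number of edges it reveals.

**Proof.** Inspect $C$ in one trip, and start a sweep with $s=\delta R$. Let $N\ge2$ be the least power of two with $N\ge KL\log N$, for a sufficiently large absolute constant $K$. Then $\log N=O(\log 2L)$.

The sweep proceeds in *rounds*. Each center $c$ has a priority $\pi_c$, initially 1. Let $\Pi$ be the total priority of the active centers. In a round, each active center receives $\lceil L\pi_c/(2\Pi)\rceil$ agents, which uses at most $L$ agents. They walk from $O$ to their centers, perform $B$ simultaneous iterations, and return. This takes time at most $2(1+\delta)R+R/2\le3R$. We then halve the priority of every center that had a poor iteration in the round. Iterations spent inactive count as poor.

Call a round *rich* if the centers without a poor iteration held at least half of $\Pi$. These centers had at least $L/4$ agents, so the round has at least $BL/512$ events. A sweep that reveals $g'$ edges inspects at most $2g'$ sites. By Lemma 1.2 it has at most $L/2+22g'$ events, and hence at most $1+g'/(6L)$ rich rounds.

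Every other round multiplies $\Pi$ by at most $3/4$. The value $\Pi$ starts below $L$ and never increases. By Lemma 1.4 it is at least $2^{-9b}$ while some center is active. So there are $O(\log N)$ such rounds. The sweep therefore takes time at most
$$g'R/(2L)+O(R\log N), \tag{7}$$
with a constant independent of $K$.

It remains to keep the number of hubs at most $N$. An agent takes at most two errands per iteration, so a round creates at most $2BLb\le N/2$ hubs. Whenever a round ends with more than $N/2$ hubs, we abandon the sweep and start a new one from $C$, with priorities reset.

An abandoned sweep has revealed $g'\ge(N-L)/4\ge N/8$ edges. For large $K$, its time (7) is thus at most $g'R/L$. Adding the last sweep proves the lemma. ∎

### 5.1 Clearing one layer

The *depth* of a hidden edge is the smaller known distance of its end-nodes. A *phase* starts from a cleared radius $R$ and has a goal $R'$ with $R<R'\le(1+\delta)R$.

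- **Initialization.** Put $r=R$ and $C=\emptyset$.
- **Step 1.** Let $r^*$ be the $L$th smallest depth of a hidden edge, or $\infty$ if there are fewer than $L$ hidden edges. If $\min\{r^*,R'\}>r$, raise $r$ to this value and replace $C$ by the set of those end-nodes of hidden edges that have known distance less than $r$.
- **Step 2.** If $r^*>R'$, go to Step 3. Otherwise assign one agent to each of $L$ hidden edges of least depth. Each agent inspects the nearer end-node of its edge and returns to $O$. Call these $L$ edges *direct*, and go to Step 1.
- **Step 3.** Split $C$ into at most four sets of size at most $L/2$, and apply Lemma 1.8 to each in turn.

When $C$ is set, fewer than $L$ hidden edges have depth below $r$. So $|C|\le2(L-1)\le4\lfloor L/2\rfloor$, and the split exists. A phase may be *interrupted* after any trip of Step 2, in which case it goes straight to Step 3. A phase that is not interrupted ends with $r=R'$.

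**Lemma 1.9** A phase clears the final radius $r$. Its duration is at most $2r/L$ per direct edge, plus $R/L$ per other edge revealed, plus an overhead $\gamma R$. Here $\gamma=\Theta(\log2L)$ depends only on $L$.

**Proof.** A trip in Step 2 takes time at most $2r^*\le2r$. Together with Lemma 1.8, this gives the time bound.

Suppose that an edge is still hidden at the end and has an end-node $v$ with $d(O,v)<r$. Then $r>R$, so $C$ was set in Step 1. Consider the last moment at which this happened. Let $c$ be the first end-node of a then hidden edge on a true shortest path from $O$ to $v$. Its known distance was $d(O,c)<r$, so $c\in C$.

Since $R$ was cleared, $d(O,c)\ge R$. Hence $d(c,v)<r-R\le\delta R$, and Step 3 revealed the edge. This is a contradiction. ∎

### 5.2 Choosing the layers

The last layer may extend beyond $\mathrm{OPT}$, which makes its direct trips too long. Thinner layers reduce this loss but add overhead. The *layered strategy* switches to thinner layers once half of the edges have been inspected directly.

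- **Stage 1.** Starting from $R_0$, run phases with $R'=(1+\delta)R$. Interrupt the current phase as soon as the total number of direct edges is at least $k/2$. Let $R^*$ be the radius this phase clears.
- **Stage 2.** Starting from $R^*$, run phases with $R'=(1+\varepsilon)R$, where $\varepsilon=\min\{\delta,\gamma L/k\}$.

The stopping rule of Section 2 is checked after every phase.

**Theorem 1.10** On every undirected graph, the layered strategy has competitive ratio at most $2k/L+O(\log2L)$ for both the M-k-CTP-U-f and the M-k-CTP-U-l.

**Proof.** Every phase starts with $R\le\mathrm{OPT}$. The overheads of Stage 1 form a geometric series with sum $O(\gamma)\,\mathrm{OPT}$. Let $p<k/2+L$ be the number of direct edges in Stage 1. We bound the remaining terms of Lemma 1.9 in two cases.

- **Case 1. Stage 2 is never entered.** The charges to edges total at most
$$\frac{2(1+\delta)p+(k-p)}{L}\,\mathrm{OPT}\le\frac{k+2p}{L}\,\mathrm{OPT}\le\left(\frac{2k}{L}+2\right)\mathrm{OPT}.$$

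- **Case 2. Stage 2 is entered.** Then $p\ge k/2$ and $R^*\le\mathrm{OPT}$. Each direct edge of Stage 1 is charged at most $2R^*/L$. Every other edge is charged at most $2(1+\varepsilon)\mathrm{OPT}/L$. Since $\varepsilon k/L\le\gamma$, the charges total at most
$$\frac{2k}{L}\,\mathrm{OPT}-\frac kL(\mathrm{OPT}-R^*)+2\gamma\,\mathrm{OPT}.$$
The starting radii of Stage 2 grow by the factor $1+\varepsilon$, so they sum to at most $\mathrm{OPT}+(\mathrm{OPT}-R^*)/\varepsilon$. Since $\gamma/\varepsilon=\max\{\gamma/\delta,k/L\}$, the overheads of Stage 2 total at most
$$\frac kL(\mathrm{OPT}-R^*)+O(\gamma)\,\mathrm{OPT}.$$
The terms in $\mathrm{OPT}-R^*$ cancel.

In both cases, the final walk brings all agents to $D$ by time $(2k/L+O(\gamma))\,\mathrm{OPT}$. ∎

The team can compute $d_1/p_1$ in advance and take the path without uncertain edges when that gives the better guarantee. This yields the ratio $\min\{d_1/p_1,\,2k/L+O(\log2L)\}$, in the form of the lower bounds of [1].

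## 6. Conclusions

When the locations of the uncertain edges are known, $L$ communicating agents achieve an asymptotically exact $L$-fold reduction of the worst-case ratio, provided that $L=o(k/\log k)$. This does not continue for all team sizes. One agent per uncertain edge leaves a ratio of order $\log k/\log\log k$, and a bounded ratio requires $k^{1+\Omega(1)}$ agents.

Two gaps remain. For $L$ between $k/\log k$ and $k/(\log k)^{1-o(1)}$, our bounds may differ by a factor $O(\log\log k)$. We also do not know whether the additive term $O(\log 2L)$ in Theorem 1.10 can be reduced. Strategies with limited communication are a further direction.
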